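# Optimal Anticipation of Threshold Changes in Subset Selection with Dynamic Partition Matroid Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study submodular subset selection under $k$ partition constraints whose thresholds change. Do and Neumann showed that the population of the Pareto optimization algorithm POMC, built before a change, already approximates the optimum after it. Their ratio is at most $1/k$. We determine the best ratio that advance preparation can give. For monotone objectives and thresholds that vary independently within a factor $\lambda$, it is an explicit function $\rho(\lambda)$, with $\rho(1)=1-1/e$, $\rho(4)\approx0.55$ and $\rho(\lambda)\sim2/\sqrt\lambda$. A population of $2k+1$ solutions comes arbitrarily close to this ratio for all such changes at once, with no evaluation after the change. Exceeding it takes $\Omega(n/\log n)$ new evaluations, which is nearly the cost of a restart. For unrestricted changes the best ratio is $k^{-1/3}$ up to a logarithmic factor, and for non-monotone objectives it is $\Theta(\lambda^{-1/2})$.

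## 1 Introduction

Coverage, influence and sensor placement problems ask for a set that maximizes a submodular function, often with a quota for each category of elements. The static monotone case is well understood. The optimal ratio is $1-1/e$ (Nemhauser and Wolsey 1978; Călinescu et al. 2011). It can be approached with $O(n\log n)$ evaluations for any fixed accuracy (Ganz Rozenman et al. 2026, Theorem 1.7).

When quotas change, one would like to reuse earlier work. Pareto optimization does this by keeping a population. Roostapour et al. (2019) analyzed POMC under one changing cost constraint, and Wigney and Neumann (2026) studied a multitask version. Under a matroid constraint, Qian, Liu and Zhou (2022) obtained a ratio close to $1/2$ and showed that it is recovered in polynomial time after the objective changes.

The closest work is that of Do and Neumann (2021), who allow all $k$ thresholds to change. Let $d$ and $\bar d$ be the sum and the minimum of the old thresholds, and let $d^*$ and $\bar d^*\ge\bar d$ be those of the new ones. Their Theorem 1 shows that after $O(d^2n/k)$ expected evaluations, POMC holds a solution with ratio
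$$1-(1-1/d^*)^{\bar d}\le \bar d/d^*\le 1/k \tag{1}$$
for the *new* problem. There is a further additive loss if the objective is not monotone.

Other known tools also give little without new evaluations. If each threshold can grow by a factor of at most $\lambda$, keeping a good old solution gives about $(1-1/e)/\lambda$. One greedy chain per block gives $(1-1/e)/k$. The function sketch of Goemans et al. (2009) gives $\Omega(1/(\sqrt n\log n))$. Fully dynamic algorithms handle insertions and deletions of elements, and they evaluate the objective at updates (Chen and Peng 2022; Banihashem et al. 2026). Fujii (2025) studies a related loss in Bayesian games, where a player's choice cannot depend on the other players' types.

We replace (1) by optimal guarantees. Define
$$\rho(\lambda)=\min_{0\le p\le1}\rho_p(\lambda),\qquad \rho_p(\lambda)=1-(1-p)e^{-1/m}-pe^{-\lambda/m},\qquad m=1+p(\lambda-1).$$
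For $\lambda=2,4,10$ its values are about $0.61$, $0.55$ and $0.43$. The following ratios need no evaluation after the change.

| Objective | Change | Achieved | Limit |
|---|---|---|---|
| monotone | within a factor $\lambda$ | $\rho(\lambda)-\varepsilon$ (Thm. 1) | $\rho(\lambda)+\varepsilon$ (Thm. 4) |
| monotone | arbitrary | $\Omega(k^{-1/3})$ (Thm. 2) | $O((\log k/k)^{1/3})$ (Thm. 5) |
| non-negative | within a factor $\lambda$ | $\Omega(\lambda^{-1/2})$ (Thm. 3) | $O(\lambda^{-1/2})$ (Thm. 4) |

These results concern new algorithms, not POMC itself. The main algorithm fills the blocks greedily, at speeds chosen so that the analysis splits into one inequality per block. Each block can then learn its own worst-case scenario, and the exponentially many threshold vectors never have to be listed.

Section 2 gives the model and the main algorithm. Section 3 proves the guarantees, and Section 4 proves the matching limits.

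## 2 Problem Formulation and Algorithm

Let $V$ be a set of $n\ge2$ elements, partitioned into blocks $B_1,\dots,B_k$. For $f:2^V\to\mathbb R_{\ge0}$, write $f(S\mid X)=f(X\cup S)-f(X)$.

**Definition 1.** The function $f$ is *submodular* if $f(v\mid X)\ge f(v\mid Y)$ whenever $X\subseteq Y$ and $v\notin Y$. It is *monotone* if all these gains are non-negative.

For monotone $f$ we assume $f(\emptyset)=0$. Subtracting $f(\emptyset)$ only makes a ratio harder to achieve.

**Definition 2.** A *threshold vector* $D=(d_i)$ consists of integers $1\le d_i\le|B_i|$. A set $X$ is *feasible* for $D$ if $|X\cap B_i|\le d_i$ for all $i$. In the *dynamic problem*, an algorithm first evaluates $f$ on sets of its choice. It then receives a new vector $D^*$ and must return a set feasible for $D^*$.

We write $OPT^*$ for an optimal set under $D^*$, and we put $f^*=f(OPT^*)$ and $d^*=\sum_id_i^*$. Run time is the number of evaluations. The remaining computation in our algorithms is polynomial.

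**Definition 3.** For threshold vectors $L\le U$, the *range* $[L,U]$ consists of all $D^*$ with $l_i\le d_i^*\le u_i$ for every $i$. Its *width* is $\max_iu_i/l_i$, and we put $u=\sum_iu_i$. The *spread* of a change from $D$ to $D^*$ is
$$\lambda(D,D^*)=\frac{\max_i d_i^*/d_i}{\min_i d_i^*/d_i}.$$

### 2.1 The PREPARE algorithm

Let $f$ be monotone and submodular, let $[L,U]$ have width $\lambda$, and let $\varepsilon\in(0,1)$. Put $\Lambda=\max_vf(\{v\})$. Then $\Lambda\le f^*$ for every $D^*$, and we may assume $\Lambda>0$. Set
$$M=\lceil13/\varepsilon\rceil,\qquad\delta=1/M,\qquad\beta=\delta\Lambda/u,\qquad N=\lceil4\lambda^2M^4\rceil .$$
The sample size $K=\Theta(uM^2\log(n/\varepsilon))$ is fixed in Section 3.

**Tables.** We use the representation of TabularGreedy (Golovin, Krause and Streeter 2014). Block $i$ has *cells* $(i,s)$ for $1\le s\le Mu_i$. They are grouped consecutively into $u_i$ *positions* of $M$ cells each. A *table* $A$ assigns elements of $B_i$ to some of the cells of each block $i$, with repetitions allowed.

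Each position independently activates one of its cells, chosen uniformly. Let $R(A)$ be the set of entries of the active filled cells, and let $F(A)=\mathbb E f(R(A))$.

**Filling a cell.** The cells of a block are filled in increasing order of $s$. While cell $c=(i,s)$ is being filled, let $R_c$ be the set of entries of the active filled cells outside the position of $c$. Put $a_c(v)=\mathbb Ef(v\mid R_c)$.

Following Badanidiyuru and Vondrák (2014), each block has a decreasing *level* $\tau$, initially $\Lambda$. It also has a cursor, initially at its first element. To fill $c$, repeat the following for the element $v$ under the cursor.

- Estimate $a_c(v)$ by an average of $K$ fresh samples.
- If the estimate is at least $\tau$, enter $v_c=v$, record $g_c=\tau$, and stop.
- Otherwise advance the cursor. If it leaves the block, return it to the start and lower the level. The new level is $(1-\delta)\tau$ if $\tau>\beta$, and $0$ otherwise.

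Thus $g_{i,s}$ is non-increasing in $s$.

**Priorities.** Block $i$ has a parameter $p_i\in[0,1]$. Let $Z_i$ equal $Mu_i$ with probability $p_i$ and $Ml_i$ otherwise, and let $m_i=\mathbb EZ_i$. Define
$$\phi_{i,s}=\mathbb E\Big[1-\Big(\frac{m_i}{m_i+1}\Big)^{\max\{Z_i-s+1,\,0\}}\Big],\qquad \alpha_i=\phi_{i,l_i},\qquad\psi_{i,s}=\min\{1,\phi_{i,s}/\alpha_i\}.$$
The *priority* $\psi_{i,s}$ is non-increasing in $s$. It equals $1$ for $s\le l_i$ and $0$ for $s=Mu_i+1$. For a complete table and an integer $x\in[l_i,u_i]$, put
$$C_i(x)=\delta\sum_{s\le Mx}g_{i,s},\qquad H_i(x)=\sum_{s\le Mu_i}g_{i,s}\big[\delta\psi_{i,s}+x(\psi_{i,s}-\psi_{i,s+1})\big],\qquad h_i=C_i-\alpha_iH_i .$$
The terms $C_i$ will bound the value we obtain from below. The terms $H_i$ will bound the optimum from above.

**Individuals.** An individual is a set $X=R(A)$ sampled from a complete table. List its elements in the order in which they were first entered into an active cell. The *weight* of an element is its gain over its predecessors. Let $W_i(X,x)$ be the sum of the $x$ largest weights in $X\cap B_i$, or of all of them if there are fewer. This function is concave in $x$.

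**Algorithm 1: PREPARE**

1. Fill the cells $(i,s)$ with $s\le l_i$, and call the resulting table $A_0$. Set $\Gamma_i=u_ig_{i,l_i}$ and $p_i=0$ for all $i$.
2. Repeat for $N$ generations:
   - (a) Start from a copy of $A_0$, including its levels and cursors. Fill the other cells by non-increasing priority, breaking ties by smaller $s$.
   - (b) Sample $K$ individuals from the table and store them with their weights.
   - (c) For each $i$ with $\Gamma_i>0$, subtract $(h_i(u_i)-h_i(l_i))/(\Gamma_i\sqrt N)$ from $p_i$, and clip the result to $[0,1]$.
3. Map each stored individual to $(W_i(X,l_i),W_i(X,u_i))_{i\le k}\in\mathbb R^{2k}$. Return a set $P$ of at most $2k+1$ individuals whose vectors contain the average of all $NK$ vectors in their convex hull.

The set in step 3 exists by Carathéodory's theorem, and Gaussian elimination finds it. Step 2(c) is online gradient descent (Zinkevich 2003), used to solve a game in the manner of Freund and Schapire (1999). A short initial greedy phase that bounds later gains, as in step 1, was used by Buchbinder, Feldman and Schwartz (2017).

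After a change, the procedure **REPAIR** selects the $X\in P$ that maximizes $\sum_iW_i(X,d_i^*)$. It keeps the $d_i^*$ heaviest elements of $X$ in each block. This uses no evaluation. The output is feasible, and by submodularity its value is at least $\sum_iW_i(X,d_i^*)$.

## 3 Runtime Analysis

We first record the properties of $\rho$.

**Lemma 1.** Every random variable $Z$ with values in an interval $[a,\lambda a]$, $a>0$, satisfies $\mathbb E[1-e^{-Z/\mathbb EZ}]\ge\rho(\lambda)$. The function $\rho$ is non-increasing, and $\rho(\lambda)<\rho(1)=1-1/e$ for $\lambda>1$. Moreover,
$$\rho(\lambda)\ge\max\{1-e^{-1/\lambda},\,(1-1/e)/\sqrt\lambda\},\qquad \lim_{\lambda\to\infty}\sqrt\lambda\,\rho(\lambda)=2 .$$

*Proof.* Scale so that $a=1$. Replace $Z$ by the variable on $\{1,\lambda\}$ with the same mean $m$. By concavity this does not increase the expectation, and the result is $\rho_p(\lambda)$ for some $p$. This proves the first claim and the monotonicity. The strict inequality is Jensen's.

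Since $Z/m\ge1/\lambda$, we have $\rho(\lambda)\ge1-e^{-1/\lambda}$. If $m\le\sqrt\lambda$, then $Z/m\ge1/\sqrt\lambda$, so the expectation is at least $1-e^{-1/\sqrt\lambda}\ge(1-1/e)/\sqrt\lambda$. If $m>\sqrt\lambda$, then $Z/m\le\sqrt\lambda$. As $Z/m$ has mean $1$, concavity gives at least $(1-e^{-\sqrt\lambda})/\sqrt\lambda$.

Finally, $\rho_p\le1/(p\lambda)+p$, so $\rho(\lambda)\le2/\sqrt\lambda$. We also have $\rho_p\ge1-e^{-1/m}$ and $\rho_p\ge(1-1/e)p$. Hence $m\to\infty$ and $p\to0$ at the minimizer. Then $m\sim p\lambda$, and $\rho_p=(1-o(1))(1/(p\lambda)+p)\ge(2-o(1))/\sqrt\lambda$. ∎

Next we control sampling errors. Let $\hat a$ be the average of $K$ independent copies of a variable in $[0,\Lambda]$ with mean $a$. Bernstein's inequality gives
$$\Pr[\,|\hat a-a|>\delta a+\beta\,]\le2\exp\!\big(-K\delta\beta/(3\Lambda)\big)=2\exp\!\big(-K/(3uM^2)\big).$$
We apply this to all estimates made by PREPARE, and to one further average per position and generation, defined in the proof of Theorem 1.

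No test fails at level $0$, and a level reaches $0$ after $O(M\log(uM))$ passes. A generation therefore makes $O(nM\log(n/\varepsilon))$ estimates. Since $\lambda\le n$, the total number of averages is polynomial in $n/\varepsilon$. With a large enough constant in $K$, all of them satisfy
$$|\hat a-a|\le\delta a+\beta \tag{2}$$
with probability at least $1-n^{-3}$. We assume (2) until the end of the proof of Theorem 1.

**Lemma 2.** Filling a cell $c=(i,s)$ increases $F$ by $\delta a_c(v_c)$. Furthermore,
$$a_c(v_c)\ge(1-\delta)g_c-\beta,\qquad (1-\delta)^2a_c(v)\le g_c+2\beta\quad\text{for all }v\in B_i .$$

*Proof.* The cell $c$ is active with probability $\delta$, independently of $R_c$. When it is active, no other cell of its position is. This gives the increase of $F$. The first inequality follows from (2), because the estimate of $a_c(v_c)$ was at least $g_c$.

The second inequality is trivial if $g_c=\Lambda$. Otherwise $v$ failed a test at the previous level $\tau\le g_c/(1-\delta)+\beta$. This happened while some cell $c'=(i,s')$ with $s'\le s$ was being filled. Cells of a block are filled in order, so $R_{c'}\subseteq R_c$. Submodularity and (2) give
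$$(1-\delta)a_c(v)\le(1-\delta)a_{c'}(v)\le\tau+\beta\le g_c/(1-\delta)+2\beta. \qquad ∎$$

The next lemma bounds every possible new optimum by a sum with one term per block.

**Lemma 3.** In every generation and for every $D^*\in[L,U]$, we have $\sum_iH_i(d_i^*)\ge(1-6\delta)f^*$.

*Proof.* For $\theta\in(0,1]$, the cells of priority at least $\theta$ form a prefix of the filling order. Let $A_\theta$ be the table at that point, and let $c_i$ be its last cell in block $i$. Since $R_{c_i}\subseteq R(A_\theta)$,
$$f^*\le F(A_\theta)+\sum_i\sum_{v\in OPT^*\cap B_i}a_{c_i}(v).$$
Multiply by $(1-\delta)^2$ and apply Lemma 2 to both terms. There are at most $Mu$ cells and $d^*\le u$, so
$$(1-\delta)^2f^*\le\delta\sum_{c\in A_\theta}g_c+\sum_id_i^*g_{c_i}+4u\beta .$$
Now choose $\theta$ uniformly. The cell $(i,s)$ belongs to $A_\theta$ with probability $\psi_{i,s}$, and it equals $c_i$ with probability $\psi_{i,s}-\psi_{i,s+1}$. The expected right-hand side is therefore $\sum_iH_i(d_i^*)+4\delta\Lambda$. The claim follows from $\Lambda\le f^*$. ∎

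The priorities are designed so that each block meets the target ratio against its current scenario $p_i$.

**Lemma 4.** In every generation, $\alpha_i\ge(1-2\delta)\rho(\lambda)$ and $(1-p_i)h_i(l_i)+p_ih_i(u_i)\ge0$.

*Proof.* Drop the index $i$ and put $\kappa=m/(m+1)\le e^{-1/(m+1)}$. Since $Z\ge Ml$, we have $Z-l+1\ge(1-\delta)Z$ and $1/(m+1)\ge(1-\delta)/m$. Concavity and Lemma 1 give
$$\alpha\ge\mathbb E[1-e^{-(1-2\delta)Z/m}]\ge(1-2\delta)\rho(\lambda).$$

For every integer $j\ge1$ we have $(m+1)(1-\kappa^j)-m(1-\kappa^{j-1})=1$. Hence $\phi_s+m(\phi_s-\phi_{s+1})=\Pr[Z\ge s]$. It follows that
$$\alpha\,[\psi_s+m(\psi_s-\psi_{s+1})]\le\Pr[Z\ge s].$$
Indeed, equality holds for $s\ge l$, and for $s<l$ the inequality reads $\alpha\le1$. Multiplying by $\delta g_s$ and summing over $s$ gives $\alpha\,\mathbb EH(Z/M)\le\mathbb EC(Z/M)$, which is the second claim. ∎

The updates of $p_i$ turn this into a guarantee at both ends of the range. A bar denotes the average over the $N$ generations.

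**Lemma 5.** For every $i$ and $x\in\{l_i,u_i\}$,
$$\bar C_i(x)\ge(1-2\delta)\rho(\lambda)\bar H_i(x)-\Gamma_i/\sqrt N .$$
Moreover, $\sum_i\Gamma_i/\sqrt N\le\delta f^*$ for every $D^*\in[L,U]$.

*Proof.* Fix $i$. Let $p^t$ and $h^t$ be the values of $p_i$ and $h_i$ in generation $t$, and put $z_t=h^t(u_i)-h^t(l_i)$. Both $C_i(u_i)-C_i(l_i)$ and $H_i(u_i)-H_i(l_i)$ lie in $[0,\Gamma_i]$. This is because they involve only levels $g_{i,s}$ with $s\ge l_i$, each at most $g_{i,l_i}$. Hence $|z_t|\le\Gamma_i$.

Suppose $\Gamma_i>0$, and let $\eta=1/(\Gamma_i\sqrt N)$. For $p\in\{0,1\}$, the update satisfies
$$(p^{t+1}-p)^2\le(p^t-p)^2-2\eta z_t(p^t-p)+\eta^2\Gamma_i^2 .$$
Summing over $t$ gives $\sum_tz_t(p^t-p)\le\Gamma_i\sqrt N$. This bound also holds if $\Gamma_i=0$. By Lemma 4, $h^t(l_i)+p^tz_t\ge0$. Therefore $\sum_t(h^t(l_i)+pz_t)\ge-\Gamma_i\sqrt N$. Taking $p=0$ and $p=1$, and using $H_i\ge0$ with the bound on $\alpha_i$, proves the first claim.

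For the second claim, $R(A_0)$ has at most $l_i$ elements in block $i$, so $F(A_0)\le f^*$. Lemma 2 gives $(1-\delta)\sum_{c\in A_0}g_c\le MF(A_0)+u\beta$. Thus
$$\sum_i\Gamma_i\le\lambda\sum_{c\in A_0}g_c\le2\lambda Mf^*,$$
and $\sqrt N\ge2\lambda M^2$. ∎

These lemmas lead to the main result.

**Theorem 1.** Let $f$ be monotone and submodular, and let $[L,U]$ have width at most $\lambda$. PREPARE uses $O(\lambda^2\varepsilon^{-7}un\log^2(n/\varepsilon))$ evaluations and returns at most $2k+1$ individuals. With probability at least $1-n^{-3}$, the following holds simultaneously for all $D^*\in[L,U]$. REPAIR makes no evaluation and returns a feasible set $X$ with
$$f(X)\ge(\rho(\lambda)-\varepsilon)\,f(OPT^*).$$

*Proof.* By Lemma 1 we may take $\lambda$ to be the width. The estimates cost $O(NK\cdot nM\log(n/\varepsilon))$ evaluations, and the weights cost $O(NKu)$. This gives the run time.

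Fix a generation and sample an individual $X$. Let $Y_{i,j}\in[0,\Lambda]$ be the gain of the active entry of position $j$ of block $i$ over the active entries filled before it. Each nonzero $Y_{i,j}$ is the weight of a different element, so $W_i(X,x)\ge\sum_{j\le x}Y_{i,j}$.

The mean of $Y_{i,j}$ is the sum of $\delta a_c(v_c)$ over the cells $c$ of that position. By Lemma 2,
$$\mathbb E\sum_{j\le x}Y_{i,j}\ge(1-\delta)C_i(x)-x\beta .$$
The averages of the $Y_{i,j}$ over the $K$ individuals are the further averages covered by (2). So the average of $W_i(X,x)$ in this generation is at least $(1-2\delta)C_i(x)-2u_i\beta$.

Let $\pi$ be the convex coefficients from step 3. Averaging over generations and applying Lemma 5 gives, for $x\in\{l_i,u_i\}$,
$$\sum_{X\in P}\pi_XW_i(X,x)\ge(1-2\delta)^2\rho(\lambda)\bar H_i(x)-\Gamma_i/\sqrt N-2u_i\beta .$$
The left side is concave in $x$ and the right side is affine. The inequality therefore holds for every integer $x\in[l_i,u_i]$. Put $x=d_i^*$, sum over $i$, and apply Lemmas 3 and 5:
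$$\max_{X\in P}\sum_iW_i(X,d_i^*)\ge(1-2\delta)^2(1-6\delta)\rho(\lambda)f^*-3\delta f^*\ge(\rho(\lambda)-13\delta)f^* .$$
The output of REPAIR has at least this value. ∎

One population thus serves any sequence of changes inside the range, even a sequence chosen after inspecting $P$. If the current $D$ lies in the range, then $u\le\lambda d$, and the run time is $O(dn\log^2n)$ for fixed $\lambda$ and $\varepsilon$. Since $d\ge k$, this exceeds the bound $O(d^2n/k)$ for POMC by at most a factor $O(\log^2n)$. It is smaller when $d/k\gg\log^2n$.

At a polynomial cost, the range need not be known.

**Corollary 1.** Fix a threshold vector $D$. With $\mathrm{poly}(n/\varepsilon)$ evaluations, one can build a population with the following property, with probability at least $1-1/n$. For every $D^*$, it yields ratio $\rho(\lambda(D,D^*))-\varepsilon$ without further evaluations.

*Proof.* The numbers $a=\min_id_i^*/d_i$ and $b=\max_id_i^*/d_i$ have the form $j/d_i$ with $1\le j\le|B_i|$. So each takes at most $n$ values. For each pair $(a,b)$, set $l_i=\lceil ad_i\rceil$ and $u_i=\min\{\lfloor bd_i\rfloor,|B_i|\}$, and run PREPARE if $L\le U$. The range belonging to $D^*$ contains $D^*$ and has width at most $b/a$. Apply Theorem 1 and a union bound. ∎

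To compare with (1), apply the corollary to the all-ones vector, so that $\lambda=\max_id_i^*/\bar d^*$. The ratio in (1) is then at most $1/(\lambda+k-1)$. By Lemma 1, $\rho(\lambda)\ge1-e^{-1/\lambda}>1/(\lambda+1)$. Hence $\rho(\lambda)$ exceeds the old ratio for every $D^*$ whenever $k\ge2$.

When the spread is very large compared with $k$, a different construction does better.

**Theorem 2.** Let $f$ be monotone and submodular, and let $r=\lceil k^{1/3}\rceil$. After $O(n^3)$ evaluations, one can answer any fixed $D^*$, without further evaluations, by a feasible set of expected value at least $f(OPT^*)/(8r+4)$.

*Proof.* The *greedy order of $B_i$ over $R$* repeatedly appends an element of $B_i$ with the largest gain over $R$ and the elements already listed. If $Z$ is its prefix of length $j\ge1$, then
$$f(v\mid R\cup Z)\le f(Z\mid R)/j\quad\text{for all }v\in B_i. \tag{3}$$

*Before the change.* Compute the greedy order of each block over $\emptyset$. Let $y_{i,j}$ be the value of its first $j$ elements, with $y_{i,0}=0$. By (3), every subset of $B_i$ of size at most $j$ has value at most $2y_{i,j}$.

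Put $q=1/r^2$. For each of the at most $n$ values $\tau=y_{i,j}$ with $j\ge1$, start from $R_0=\emptyset$ and do the following for $i=1,\dots,k$.

- Store the greedy order of $B_i$ over $R_{i-1}$.
- Let $A_i$ be its prefix of length $\max\{j:y_{i,j}\le\tau\}$. Then $f(A_i)\le2\tau$.
- Draw an independent bit $\xi_i$ with mean $q$. Set $R_i=R_{i-1}\cup A_i$ if $\xi_i=1$, and $R_i=R_{i-1}$ otherwise.

This takes $O(n^3)$ evaluations in total.

*After the change.* Let $j_i=\min\{rd_i^*,|B_i|\}$, and let $\tau$ be the $r$-th largest of the values $y_{i,j_i}$. Let $Z_i$ be the prefix of length $j_i$ of the order stored for $\tau$. Let $Z_i'$ be the prefix of the same length of the order over $\emptyset$.

Split each $Z_i$ by rank modulo $r$ into $r$ parts of size at most $d_i^*$. Choose one part $X_i$ uniformly and independently, and put $X=\bigcup_iX_i$. Obtain $X'$ from the sets $Z'_i$ in the same way. Return $X$ or $X'$ with equal probability.

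*Analysis.* Write $X_{<i}=\bigcup_{j<i}X_j$. Subadditivity gives $\mathbb Ef(Z_i\mid X_{<i})\le r\,\mathbb Ef(X_i\mid X_{<i})$. Hence
$$\sum_i\mathbb Ef(Z_i\mid X_{<i})\le r\,\mathbb Ef(X), \tag{4}$$
and the same holds for the primed sets. At least $r$ blocks have $f(Z'_i)\ge\tau$, and for these $f(Z_i'\mid X'_{<i})\ge\tau-f(X')$. So (4) gives $\tau\le2\,\mathbb Ef(X')$. Consequently,
$$\mathbb Ef(R_k)\le2qk\tau\le4r\,\mathbb Ef(X').$$

Let $Z=\bigcup_iZ_i$ and $Q=\bigcup_{i:\xi_i=1}Z_i$. We have $f(Z)\le f(X)+\sum_if(Z_i\mid X_{<i})$ and $f(Q)\le f(X)+\sum_i\xi_if(Z_i\mid X_{<i})$. The bit $\xi_i$ is independent of $(Z_i,X_{<i})$, so (4) yields
$$\mathbb Ef(Z)\le(1+r)\,\mathbb Ef(X),\qquad\mathbb Ef(Q)\le(1+qr)\,\mathbb Ef(X).$$

Put $G_i=f(Z_i\mid R_{i-1})$, and let $I=\{i:y_{i,j_i}\le\tau\}$. For $i\in I$ we have $Z_i\subseteq A_i$, so submodularity gives $\sum_{i\in I}\xi_iG_i\le f(Q)$. Since $\xi_i$ is independent of $G_i$,
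$$\frac1r\sum_{i\in I}\mathbb EG_i\le\frac{\mathbb Ef(Q)}{qr}\le(r+1)\,\mathbb Ef(X).$$
Fewer than $r$ blocks lie outside $I$, and each of them has $G_i\le f(Z)$.

In each block, either $Z_i=B_i$ or $j_i=rd_i^*$. By (3), the elements of $OPT^*\cap B_i$ therefore have total gain at most $G_i/r$ over $R_k\cup Z$. Thus
$$f^*\le f(R_k\cup Z)+\frac1r\sum_iG_i\le f(R_k)+2f(Z)+\frac1r\sum_{i\in I}G_i .$$
Taking expectations gives $f^*\le4r\,\mathbb Ef(X')+3(r+1)\,\mathbb Ef(X)$. Both coefficients are at most $4r+2$. ∎

For non-monotone objectives we remove the additive loss of Do and Neumann. We use the random rejection of Feldman, Harshaw and Karbasi (2017), together with Lemma 2.2 of Buchbinder et al. (2014). That lemma states that if $g$ is non-negative and submodular, and a random set $R$ contains each element with probability at most $p$, then $\mathbb Eg(R)\ge(1-p)g(\emptyset)$.

**Theorem 3.** Let $f$ be non-negative and submodular, let $[L,U]$ have width at most $\lambda$, and let $r=\lceil\sqrt\lambda\rceil$. After $O(r\sum_il_i|B_i|)$ evaluations, one can answer any fixed $D^*\in[L,U]$, without further evaluations, by a feasible set of expected value at least $f(OPT^*)/(4r+4)$.

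*Proof.* Start with $R=\emptyset$ and process the blocks in order. In block $i$, repeatedly examine the unexamined element with the largest gain over $R$, provided this gain is positive. Accept it into $R$ with probability $1/2$. Leave the block when $rl_i$ elements have been accepted or no candidate remains. Gains need updating only after an acceptance, which gives the run time.

After the change, let $X$ consist of the first $d_i^*$ accepted elements of each block, or all of them if there are fewer. Let $G_i$ be the sum of their gains at acceptance. Then $f(X)\ge f(\emptyset)+\sum_iG_i$. Gains are non-increasing within a block and $|R\cap B_i|\le rd_i^*$, so $f(R)\le f(\emptyset)+r\sum_iG_i$.

We now bound the gains over the final $R$ of the elements of $OPT^*\cap B_i$ outside $R$.

- The rejected ones gain in total at most the sum of the first $d_i^*$ examined gains. Each of these first examined elements enters $X$ with probability $1/2$, so this sum has expectation at most $2\,\mathbb EG_i$.
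- The unexamined ones have no positive gain unless $rl_i$ elements were accepted. In that case each gains at most $G_i/\min\{rl_i,d_i^*\}$. Their total is at most $rG_i$, since $d_i^*\le r^2l_i$.

Apply the quoted lemma to $g(S)=f(OPT^*\cup S)$. This gives
$$f^*/2\le\mathbb Ef(OPT^*\cup R)\le f(\emptyset)+(2r+2)\sum_i\mathbb EG_i\le(2r+2)\,\mathbb Ef(X). \qquad ∎$$

The ranges in Corollary 1 extend this result to all $D^*$, with $\lambda=\lambda(D,D^*)$.

## 4 Limits of Adaptation

We now show that no algorithm improves on $\rho(\lambda)$, even if it works for a substantial time after the change. Hiding structure behind a smoothed symmetric function goes back to Mirrokni, Schapira and Vondrák (2008) and Vondrák (2013). The count of oracle answers is in the spirit of Li et al. (2022). Our instance hides two things: the blocks whose thresholds will rise, and the good elements inside the blocks. The change reveals only the first.

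**Theorem 4.** Fix a rational $\lambda\ge1$ and $\varepsilon\in(0,1)$. There are constants $b,k_0\in\mathbb N$ and $c>0$ with the following property. Let $k\ge k_0$, let $l$ and $h=\lambda l$ be positive integers, and take $k$ blocks of size $bh$. Consider a randomized algorithm that makes at most $e^{ck}$ evaluations before the change and at most $cn/\ln n$ after it. Then its expected ratio is at most $\rho(\lambda)+\varepsilon$ for some monotone submodular $f$ and some $D^*\in\{l,h\}^k$.

*Proof.* Put $\eta=\varepsilon/10$, $\sigma=\ln(1/\eta)$ and $b=\lceil2(\sigma+1)/\eta\rceil$. For large $k$, continuity gives an integer $0<t<k$ such that $p=t/k$ satisfies $\rho_p(\lambda)\le\rho(\lambda)+\eta$.

*The instance.* Choose a uniformly random set $T$ of $t$ blocks. Let $d_i^*=h$ on $T$ and $d_i^*=l$ elsewhere. Then $d^*=klm$ with $m=1+p(\lambda-1)$. Divide every block into $h$ groups of size $b$. Independently mark one uniformly random element of each group.

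For a set $S$, let $x$ and $y$ be its numbers of unmarked elements inside and outside the blocks of $T$. Let $w$ be its number of marked elements. Divide all three numbers by $d^*$. Define
$$\Phi(x,y)=\min_{|\theta|\le\eta}\Big\{pe^{-(x+\theta)/p}+(1-p)e^{-(y-\theta)/(1-p)}\Big\},$$
$$J(w)=\begin{cases}e^{-w},&w\le\eta,\\ e^{-\eta}\max\{1+\eta-w,0\},&w>\eta,\end{cases}$$
$$f(S)=\min\{1-\Phi(x,y)J(w),\ 1-\eta\}.$$

*Submodularity.* The unique minimizer $\theta^*$ is $p(x+y)-x$, clipped to $[-\eta,\eta]$. Hence
$$x+\theta^*=\operatorname{median}\{x-\eta,\ p(x+y),\ x+\eta\},$$
$$y-\theta^*=\operatorname{median}\{y-\eta,\ (1-p)(x+y),\ y+\eta\}.$$
Both are non-decreasing in $x$ and in $y$. By the envelope theorem, $-\partial_x\Phi=e^{-(x+\theta^*)/p}$ and $-\partial_y\Phi=e^{-(y-\theta^*)/(1-p)}$. These are positive and non-increasing in both variables.

The function $J$ is non-negative, non-increasing and convex. So a fixed step in any coordinate lowers $\Phi J$ by a non-negative amount that is non-increasing in all three coordinates. Thus $1-\Phi J$ is monotone and submodular. Truncation preserves both properties.

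*Values.* Some feasible set consists of $d^*$ marked elements. It has $\Phi=1$ and $J\le\eta$, so $f^*=1-\eta$.

Every feasible set has $x\le p\lambda/m$ and $y\le(1-p)/m$. Shifting an argument by $\eta$ lowers each of the two terms of $\Phi$ by at most $\eta$. Such a set therefore has $\Phi\ge1-\rho_p(\lambda)-2\eta$. If also $w\le\eta$, then $J\ge1-\eta$, and
$$f(S)\le\rho(\lambda)+4\eta. \tag{5}$$

*Before the change.* Fix $S$ with $|S|\le(\sigma+1)d^*$. Its number of marked elements is a sum of $kh$ independent indicators, with mean $|S|/b\le\eta d^*/2$. Hoeffding's inequality gives
$$\Pr[w>\eta]\le\exp\!\big(-\eta^2kl/(2\lambda)\big)=e^{-\Omega(n)}. \tag{6}$$
Given the marks, $x$ is a sum of $t$ draws without replacement from numbers in $[0,b\lambda/k]$, and its mean is $p(x+y)$. Hoeffding's inequality also applies to such draws, so
$$\Pr[\,|x-p(x+y)|>\eta\,]\le2\exp\!\big(-2\eta^2k/(b\lambda)^2\big).$$
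Outside these two events, $\Phi J=e^{-x-y-w}$. Then $f(S)$ equals
$$f_0(S)=\min\{1-e^{-|S|/d^*},\,1-\eta\}.$$
For larger $S$, apply this to a fixed subset of size $\lceil\sigma d^*\rceil$ and use monotonicity. Hence every fixed $S$ has $f(S)=f_0(S)$ with probability $1-e^{-\Omega(k)}$.

Fix the random bits of the algorithm, and take a union bound over the queries it makes on $f_0$. For small $c$ and large $k$, with probability at least $1-\eta$ it reaches the change in the same state as on $f_0$.

*After the change.* Fix $T$ and continue from that state. The algorithm is now a decision tree that does not depend on the marks. Each answer is determined by three counts, so the tree has at most $(n+1)^{3cn/\ln n}\le e^{6cn}$ leaves. For small $c$ and large $k$, (6) shows that with probability at least $1-\eta$ all feasible leaves have $w\le\eta$.

By (5), the expected value of the output is at most $\rho(\lambda)+6\eta$. Dividing by $f^*=1-\eta$ gives at most $\rho(\lambda)+\varepsilon$. Averaging over the random bits yields an instance with this bound. ∎

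For fixed $\lambda>1$, this settles the cost of adaptation up to a factor $O(\log^2n)$. Every fixed ratio below $\rho(\lambda)$ costs no new evaluation. Every fixed ratio strictly between $\rho(\lambda)$ and $1-1/e$ costs $\Omega(n/\log n)$, even after exponential preparation (take $l$ constant). The restart of Ganz Rozenman et al. (2026) attains such a ratio with $O(n\log n)$ evaluations. Together with Lemma 1, Theorem 4 also shows that Theorem 3 is optimal up to a constant factor.

The exponent in Theorem 2 is optimal as well. The proof adapts the hidden matroids of Goemans et al. (2009) and Svitkina and Fleischer (2011).

**Theorem 5.** Let $r\ge2$ and $\ell\ge\log_2r$ be integers, and take $k=r^3\ell$ blocks of size $r^3$. Consider a randomized algorithm that makes at most $8^\ell$ evaluations before the change and none after it. Then its expected ratio is at most $9/r$ for some monotone submodular $f$ and some $D^*\in\{1,r^2\}^k$.

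*Proof.* Divide each block into $r^2$ groups of size $r$, and let $V_j$ be the union of the $j$-th groups. Independently mark one uniformly random element of each group. Choose a uniformly random set $T$ of $t=r^2\ell$ blocks. Let $d_i^*=r^2$ on $T$ and $d_i^*=1$ elsewhere.

Let $E_j$ be the set of unmarked elements of $V_j$ in the blocks of $T$. Define $f=\sum_jf_j$, where
$$f_j(S)=\min\{|S\cap V_j|,\ \ 6r\ell+|(S\cap V_j)\setminus E_j|,\ \ t\}.$$
Each $f_j$ is the rank function of a truncated partition matroid, so $f$ is monotone and submodular. The marked elements of the blocks of $T$ form a feasible set, and $f^*=r^2t=r^4\ell$.

Fix $S\subseteq V_j$ with $|S|\le t$. The sum $\frac1r\sum_{i\in T}|S\cap B_i|$ consists of draws without replacement from $[0,1]$, and its mean is at most $t^2/(kr)=\ell$. By the Chernoff bound, which also holds without replacement, it exceeds $6\ell$ with probability at most $2^{-6\ell}$. Otherwise $f_j(S)=|S|$. For a larger set, apply this to a fixed subset of size $t$.

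Fix the random bits of the algorithm. Except with probability $8^\ell r^22^{-6\ell}\le1/r$, its answers are those of the fixed function $\sum_j\min\{|S\cap V_j|,t\}$. The output computed from these answers and from $T$ is independent of the marks. It has at most $k$ elements outside the blocks of $T$. In expectation, it has at most $rt$ marked elements inside them. Its expected value is thus at most $6r^3\ell+k+rt=8f^*/r$. The exceptional event adds at most $f^*/r$. ∎

Given $k$, $\lambda$ and a polynomial bound on the preparation time, choose $\ell=\Theta(\log k)$ and $r=\lfloor\min\{\sqrt\lambda,(k/\ell)^{1/3}\}\rfloor$. We may assume $r\ge2$, since otherwise the upper bound below is trivial. Pad the instance with worthless singleton blocks, so that $n\le k^2+k$. With Theorems 1 and 2, it follows that the best ratio without new evaluations lies between
$$\Omega\big(\max\{\lambda^{-1/2},\,k^{-1/3}\}\big)\quad\text{and}\quad O\big(\max\{\lambda^{-1/2},\,(\log k/k)^{1/3}\}\big).$$

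## 5 Conclusions

We have determined how well a population can anticipate changes in partition matroid thresholds. For monotone submodular objectives and changes of spread $\lambda$, the optimal ratio over all numbers of blocks is $\rho(\lambda)$. Within a given range, $2k+1$ weighted solutions suffice to approach it, and improving on it costs almost as much as restarting. For unrestricted changes, the dependence on the number of blocks improves from $1/k$ to $k^{-1/3}$, and this exponent is optimal.

The exact ratio for non-monotone objectives and the logarithmic gap between Theorems 2 and 5 remain open. Our analysis does not cover the monotone non-submodular objectives that Do and Neumann also treat.
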